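# Online Ranking with Unfair Feedback and Slow Verification: Exact Purification and the Capacity of the Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking platforms send manipulated feedback to human verifiers, who are overloaded and whose speed may depend on the verdict. We ask how many clean observations such a system can produce per unit time. Clean means exactly independent and exactly Bernoulli with the item's true quality, whatever the unknown laws of manipulation and verification time. For investigations with boundedly many steps, we prove that the optimal rate is a max-min ratio of Kullback–Leibler divergences, and that one policy attains it without knowing the law. If an arbitrarily small error is allowed, the optimal rate is given by a square-root Gittins index rule. Both rates can exceed that of first-come first-served verification by an unbounded factor. When verdicts remain uncertain until the end of an investigation of length $S$, exact output at a positive rate is possible if and only if $\mathbb E\sqrt S<\infty$. In particular, the mean verification time may be infinite. We also determine the capacity region for heterogeneous verifiers.

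## 1 Introduction

Learning algorithms for ranking are usually analyzed under independent, unbiased feedback. Real platforms have two other sources of information: many reviews that may be false, and a few slow investigations that reveal the truth.

Anonymous (n.d.) modeled this situation as a queue and proposed the Hierarchical Elimination (HE) algorithm. That paper takes exponential verification times that are independent of the verdict. It serves each item's queue first-come first-served (FCFS) to prevent selection bias. It asks how the verification policy affects learning and how much information unverified feedback carries, and it leaves general and unknown service laws open.

There seems to be a basic obstacle. If false reviews take longer to expose, then abandoning slow cases biases the verdicts. Using unverified reviews also introduces bias. Reweighting repairs an average, but it does not give back independent samples. One might therefore expect each clean sample to cost one complete investigation.

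We show that this expectation is false, and we determine the true cost.

- **Capacity.** Theorem 1 gives the optimal rate of exactly clean output, and the optimal rate under arbitrarily small error. Theorem 2 gives the optimal schedule for the second rate.
- **Unverified feedback.** Suppose a fraction $\phi$ of reviews is wrong and a bound $\bar\phi$ on it is known. For qualities bounded away from 0 and 1, an investigation in an overloaded system yields order $1/\bar\phi$ exactly clean samples, or order $1/\phi$ nearly clean ones (Corollary 1).
- **Slow investigations.** A clean sample costs order $(\mathbb E\sqrt S)^2$ steps, whereas FCFS pays $\mathbb ES$ (Theorem 3).

Because the output is exact, an algorithm designed for clean feedback can be run on it with no change in the distribution of its decisions.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the algorithms and results for one item. Section 5 treats many items and verifiers. Section 6 gives examples and Section 7 concludes. Proofs are in Appendix A.

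## 2 Related Work

Golrezaei et al. (2023) study ranking with fake users, and Rangi et al. (2022) study poisoned bandits with limited verification. Lancewicki et al. (2021) allow delays that depend on rewards. Lykouris & Weng (2024) and Ryabchenko et al. (2025) study learning with limited capacity for processing or tracking feedback. These works bound the regret for particular tasks. We characterize the feedback that the system can supply to any task.

Selective verification for estimating a mean goes back to Neyman (1938), and is related to prediction-powered inference (Angelopoulos et al., 2023). Our variance functional is the familiar one for monotone missing data (Robins et al., 1994). Square-root allocations appear in multilevel simulation (Giles, 2008; Rhee & Glynn, 2015). Theorem 2 combines them with the prevailing charge of Weber (1992). Glynn & Heidelberger (1990) and Fill (1998) study the bias caused by interrupting slow runs.

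A Bernoulli factory turns coins of unknown bias $p$ into one coin of bias $f(p)$ (Keane & O'Brien, 1994; Nacu & Peres, 2005). Mendo (2019) gives an information lower bound on its expected cost. We use factories as subroutines, together with the Bernoulli race of Dughmi et al. (2017) and the Poisson acceptance test of Beskos et al. (2006).

Approximate conversion between experiments is the subject of Le Cam (1986), and underlies sample amplification (Axelrod et al., 2020). For two hypotheses and fixed sample sizes, Mu et al. (2021) show that exact conversion is governed by all Rényi divergences. We treat a continuum of hypotheses with sequential, controlled observation, and find that only the Kullback–Leibler divergence matters. The max-min form recalls Chernoff (1959). We know of no earlier result giving the zero-error rate in Theorem 1 or the exact sampling threshold in Theorem 3.

## 3 Model and Objective

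### 3.1 Problem Formulation

**Ranking System.** There are $K$ items. Customers arrive at Poisson rate 1 and choose position $i$ with probability $\alpha_i$, where $\alpha_1>\dots>\alpha_K>0$. Until Section 5 we fix one item, whose reviews arrive at Poisson rate $a>0$.

**Customer Feedback.** A review, together with everything an investigation would find, is a path from the root $o$ to a leaf of a known tree. Each node has finitely many children. The first step is the displayed feedback $Y\in\{0,1\}$, which is seen on arrival. The remaining $S\ge1$ steps are pieces of evidence. The leaf carries the true feedback $X\in\{0,1\}$. The tree allows either verdict after either value of $Y$.

Reviews are independent with an unknown common law $P$, under which $S<\infty$ almost surely. Write $P_v$ for the law of the step from node $v$, and $P(v)$ for the probability of visiting $v$. The item's quality is $\beta_P=P(X=1)$. The operator knows only a class $\mathcal P$ containing $P$.

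**Human Verification.** The verifier completes steps at Poisson rate $\mu>0$. Each step reveals the next node of a review chosen by the scheduler. Investigations may be paused, resumed or abandoned.

The case $S\equiv1$ is exponential verification. In general, the duration can depend arbitrarily on the displayed feedback, the evidence and the verdict.

### 3.2 Policies and Objective

A *purifier* is a randomized scheduling policy that also emits an infinite sequence of bits $Z_1,Z_2,\dots$, using only what it has observed. Let $N(t)$ be the number emitted by time $t$.

**Definition 1.** A purifier is *$\varepsilon$-exact* if, under every $Q\in\mathcal P$, the entire sequence is within total variation distance $\varepsilon$ of an i.i.d. $\mathrm{Ber}(\beta_Q)$ sequence. It is *exact* if $\varepsilon=0$. It has *rate $r$ at $P$* if $\liminf N(t)/t\ge r$ almost surely under $P$.

The *zero-error capacity* $R_0(P)$ is the supremum of the rates of exact purifiers. The *vanishing-error capacity* $R_+(P)$ is the supremum of the rates achievable for every $\varepsilon>0$. FCFS is exact and has rate $\min\{a,\mu/\mathbb ES\}$.

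**System Dynamics.** A *plan* is a function $\pi$ from internal nodes to $[0,a]$ that is nonincreasing along paths and satisfies
$$\sum_{v\ne o}P(v)\pi(v)\le\mu .$$
It describes a schedule that takes steps from $v$ at rate $P(v)\pi(v)$. Define
$$m(v)=P(X=1\mid v),\qquad u(v)=\sum_wP_v(w)\,(m(w)-m(v))^2,$$
and
$$D_\pi(P\|Q)=\sum_vP(v)\pi(v)\,\mathrm{KL}(P_v\|Q_v),\qquad \sigma_\pi^2=\sum_v\frac{P(v)u(v)}{\pi(v)}.$$
Sums over $v$ range over internal nodes, and $0/0=0$. We write $\mathrm{kl}$ for the Bernoulli divergence and put $\nu(z)=z(1-z)$.

A law is *positive* if all its transition probabilities are positive. On a finite tree, it is *regular* if it is positive and lies in the interior of $\mathcal P$.

## 4 Algorithms and Capacity Bounds

### 4.1 SSR Algorithm

The Sample–Smooth–Repair (SSR) algorithm works in growing blocks. A block produces a count $W$ and emits a uniformly random string of $n$ bits with $W$ ones. It is tuned to a guess of the law.

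**Sample.** Follow a plan, abandoning investigations in the prescribed proportions. Declare failure if the observed transition frequencies are far from the guess. Otherwise form the plug-in estimate $\hat\beta$.

**Smooth.** Add truncated Gaussian noise to $n\hat\beta$, bringing its variance up to the binomial variance, and round. Also declare failure with a small independent probability.

**Repair.** After a failure, use fresh reviews to draw from the normalized difference between the binomial law and the law of the successful outputs.

The main difficulty is to make this difference nonnegative at every count and under every law in $\mathcal P$, however wrong the guess. Repair then removes all error. It is expensive, but almost surely it is needed only finitely often.

### 4.2 Capacity Analysis

**Theorem 1.** *On a finite tree, every regular $P$ satisfies*
$$R_0(P)=\sup_\pi\ \inf_Q\ \frac{D_\pi(P\|Q)}{\mathrm{kl}(\beta_P,\beta_Q)},\qquad R_+(P)=\sup_\pi\frac{\nu(\beta_P)}{\sigma_\pi^2}.\tag{1}$$
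*The infimum is over positive $Q\in\mathcal P$ with $\beta_Q\ne\beta_P$. A single exact purifier has rate $R_0(P)$ at every regular $P$. For each $\varepsilon>0$, a single $\varepsilon$-exact purifier has rate $R_+(P)$ at every regular $P$.*

The output cannot carry more evidence against an alternative $Q$ than the observations do. Theorem 1 says that this is the only obstruction to exact purification. Once a small error is allowed, only nearby alternatives matter.

The second optimization has an index solution. For an internal node $v\neq o$, let
$$G(v)=\max_A\frac{\sum_{w\in A}P(w)u(w)}{\sum_{w\in A}P(w)},$$
where $A$ ranges over connected sets of internal nodes with top node $v$. This is the Gittins index for the variance resolved per step. Let $g(v)$ be the minimum of $G$ along the path to $v$, including $v$ and excluding $o$.

**Theorem 2.** *In Theorem 1, $R_+$ is attained by $\pi(o)=a$ and $\pi(v)=\min\{a,\lambda\sqrt{g(v)}\}$, where $\lambda\le\infty$ is as large as the work constraint permits. If the cap $a$ binds at no $v\ne o$, then*
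$$\frac{\nu(\beta_P)}{R_+(P)}=\frac{\mathrm{Var}(\mathbb E[X\mid Y])}{a}+\frac1\mu\Big(\sum_{v\ne o}P(v)\sqrt{g(v)}\Big)^2.\tag{2}$$

### 4.3 The Value of Unverified Feedback

**Corollary 1.** *Suppose verification takes one step and reveals only $X$. Let $P$ be positive, and put $\phi=P(X\ne Y)$.*

*(a) If $\mathcal P$ contains all laws, then $R_0=\min\{a,\mu\}$.*

*(b) Let $\mathcal P=\{Q:\frac14\le\beta_Q\le\frac34,\ Q(X\ne Y)\le\bar\phi\}$. If $\frac13\le\beta_P\le\frac23$ and $\phi<\bar\phi\le\frac1{12}$, then, up to absolute constants,*
$$R_0\asymp\min\{a,\mu/\bar\phi\},\qquad R_+\asymp\min\{a,\mu/\phi\}.$$

Anonymous (n.d.) argues informally that unverified feedback helps only when there is prior information about manipulation. Part (a) confirms this for exact output. It is false for nearly exact output, since the formula for $R_+$ does not involve $\mathcal P$.

### 4.4 Heavy-Tailed Verification Times

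The tree may now be infinite. Fix $0<b<1/2$, and let $\mathcal P$ contain all laws with $b\le\beta_Q\le1-b$.

**Theorem 3.** *Every $P\in\mathcal P$ satisfies*
$$R_0(P)\ge c\,\min\Big\{a,\frac{\mu}{(\mathbb E\sqrt S)^2}\Big\},$$
*where $c>0$ depends only on $b$ and $\beta_P$. Moreover, a single exact purifier has positive rate at every $P\in\mathcal P$ for which $\mathbb ES^\gamma<\infty$ for some $\gamma>1/2$.*

*Conversely, let $b<\beta_P<1-b$. Suppose that, given the last internal node of the path, each verdict has probability at least $b$. Then*
$$R_+(P)\le\frac1{4b(1-b)}\min\Big\{a,\frac{\mu}{(\mathbb E\sqrt S)^2}\Big\}.$$
*For such $P$, both capacities are positive if and only if $\mathbb E\sqrt S<\infty$.*

The algorithm races reviews against each other and returns the verdict of the third slowest. Races of different sizes express $\beta_P$ as a mixture with known weights. We convert each component into exact Gaussian samples, add these, and convert the sum back into bits. Slow components can then be sampled far less often than they occur. The first bound tunes the sample sizes to the law of $S$, but exactness does not depend on the tuning.

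## 5 Multiple Verifiers with Heterogeneous Rates

Each item $k$ now has its own tree, class and law. Verifier $i$ completes steps on item $k$ at rate $\mu_{ik}$. Verifiers may divide their time, and their rates add when they work together. An exact purifier must emit $K$ independent clean sequences. Write $R_{0,k}(a,\mu)$ for the first expression in (1) for item $k$.

**Theorem 4.** *For finite trees and regular laws, positive rates $r_1,\dots,r_K$ are exactly achievable if and only if*
$$r_k\le R_{0,k}\Big(a_k,\sum_ix_{ik}\mu_{ik}\Big)\quad\text{for all }k,$$
*for some $(a_k)$ in the convex hull of the permutations of $\alpha$ and some $x_{ik}\ge0$ with $\sum_kx_{ik}\le1$.*

Consider now a ranking algorithm, tuned to a horizon $T$, that requests clean observations one at a time and then commits to a ranking. Let $\Delta$ be the largest regret per unit time of any ranking.

**Corollary 2.** *Suppose that, with probability tending to one as $T\to\infty$, the algorithm is correct and requests at most $n_k(T)$ observations of item $k$, where $n_k(T)\to\infty$. Let $r_k>0$ be the rate of an exact purifier for item $k$ with $a=\alpha_1$ and $\mu=\sum_i\mu_{ik}$. Then the algorithm can be run on the real system with the same law of requests and final ranking. With probability tending to one, its regret is at most $(1+o(1))\Delta\sum_kn_k(T)/r_k$.*

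HE uses $n_k=O(\Delta_k^{-2}\log T)$ observations, where $\Delta_k$ is the distance from item $k$'s quality to the nearest other quality. Its bound therefore holds in probability with capacity in place of the verification rate. This includes verification times that depend on the verdict and have infinite mean.

## 6 Numerical Examples

These values follow from (2).

**Rare manipulation.** Let $\beta_P=1/2$ and $S\equiv1$, and let each review be flipped independently with probability $\phi$. For $\mu\le a$,
$$1/R_+=(1-2\phi)^2/a+4\phi(1-\phi)/\mu.$$
With $a=1$, $\mu=0.05$ and $\phi=0.01$, we get $R_+\approx0.57$. FCFS gives $0.05$.

**Rare hard cases.** Let $X$ be a fair coin independent of everything seen before the verdict. For an integer $L\ge2$, let $S=L^2$ with probability $1/L$, and $S=1$ otherwise. For $\mu\le a$,
$$R_+=\mu\Big/\Big(\sqrt{1-L^{-1}}+\sqrt{1-L^{-2}}\Big)^2\ge\mu/4.$$
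FCFS gives less than $\mu/L$. The optimal plan finishes about one hard case in $L$.

## 7 Conclusion

A verification queue can supply exactly clean feedback much faster than it can finish investigations in arrival order. We determined the optimal rate for bounded investigations and the moment threshold for unbounded ones.

Three limitations remain. Manipulation is stationary here, whereas Anonymous (n.d.) allows it to vary over time. The rates are asymptotic, and we give no computational or expected-time guarantee for SSR. For unbounded investigations, we determine the capacity only up to a constant factor, and only when verdicts remain uncertain.

## References

A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.

Anonymous. Online ranking with unfair feedback and human verification: Hierarchical elimination and regret bounds. Manuscript under review, n.d.

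B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

A. Beskos, O. Papaspiliopoulos, and G. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 2006.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

J. Fill. An interruptible algorithm for perfect sampling via Markov chains. *Annals of Applied Probability*, 1998.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

P. Glynn and P. Heidelberger. Bias properties of budget constrained simulations. *Operations Research*, 1990.

N. Golrezaei, V. Manshadi, J. Schneider, and S. Sekar. Learning product rankings robust to fake users. *Operations Research*, 2023.

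M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

T. Lykouris and W. Weng. Learning to defer in congested systems. arXiv:2402.12237, 2024.

L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, 2019.

X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 2021.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

J. Neyman. Contribution to the theory of sampling human populations. *Journal of the American Statistical Association*, 1938.

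A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*, 2022.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

J. Robins, A. Rotnitzky, and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 1994.

A. Ryabchenko, I. Attias, and D. Roy. Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs. arXiv:2503.19856, 2025.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

## A Proofs

### A.1 Preliminaries

We use Theorems 1 and 2 of Nacu & Peres (2005). Tosses of a coin of unknown bias $p$ can be turned into an exact $f(p)$-coin, using a number of tosses with finite mean, in both of the following cases.

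- **(F1)** $f(p)=2p$ on $[0,\frac12-\epsilon]$, for a known $\epsilon>0$.
- **(F2)** $f$ is real analytic, with values in $(0,1)$, on a closed subinterval of $(0,1)$.

If $Q$ and $P$ differ at finitely many nodes, telescoping $m$ along the path gives
$$\beta_Q-\beta_P=\sum_vQ(v)\sum_w(Q_v(w)-P_v(w))\,m(w).\tag{3}$$
Take a finite set $F$ of internal nodes and positive weights $\tilde\pi(v)$. For small $h$, define $Q^h$ by
$$Q^h_v(w)=P_v(w)\Big(1+h\,\frac{m(w)-m(v)}{\tilde\pi(v)}\Big)\quad(v\in F),$$
leaving the other nodes unchanged. With $\tilde\sigma^2=\sum_{v\in F}P(v)u(v)/\tilde\pi(v)$, equation (3) and Taylor expansion give
$$\beta_{Q^h}-\beta_P=h\tilde\sigma^2+O(h^2),\qquad \mathrm{KL}(P_v\|Q^h_v)=\frac{h^2u(v)}{2\tilde\pi(v)^2}+O(h^3).\tag{4}$$
From now on, $\beta=\beta_P$.

### A.2 Proof of Theorem 1: Upper Bounds

For any policy, let $N_v(t)$ count the steps observed from $v$ by time $t$. On nodes with $P(v)>0$, put
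$$\pi_t(v)=\frac{\mathbb E_PN_v(t)}{tP(v)}.$$
Then $\pi_t(o)=a$ and the work constraint holds. Wald's identity gives $\mathbb EN_w(t)\le P_v(w)\mathbb EN_v(t)$ for each internal child $w$ of $v$. So $\pi_t$ is a plan.

By the chain rule, the divergence between the laws of the history up to $t$ under $P$ and $Q$ is $tD_{\pi_t}(P\|Q)$. Every sequence of plans has a pointwise convergent subsequence, and its limit is a plan by Fatou's lemma.

**Zero error.** Let an exact purifier have rate greater than $r$. Choose times $t\to\infty$ along which $\pi_t\to\pi$. Fix a positive $Q\in\mathcal P$ and $0<\zeta<|\beta_Q-\beta|$.

Let $E$ be the event that $n=\lfloor rt\rfloor$ bits have been emitted by time $t$ and that the mean of the first $n$ is within $\zeta$ of $\beta$. Then $P(E)\to1$. Exactness and Chernoff's bound give
$$Q(E)\le\exp\Big(-n\min_{|z-\beta|\le\zeta}\mathrm{kl}(z,\beta_Q)\Big).$$
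Data processing gives $tD_{\pi_t}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. Let $t\to\infty$ and then $\zeta\to0$. We obtain $D_\pi(P\|Q)\ge r\,\mathrm{kl}(\beta,\beta_Q)$, and $\pi$ does not depend on $Q$.

**Vanishing error.** Let $0<r<R_+(P)$. Choose $\varepsilon_j$-exact purifiers with $\varepsilon_j\to0$, and times $t_j\to\infty$, such that $P(N(t_j)\ge rt_j)\to1$ and the associated plans converge to some $\pi$.

Take $\tilde\pi=\pi+\zeta$ and $Q_j=Q^h$ with $h=t_j^{-1/2}$. These laws lie in $\mathcal P$ for large $j$. By (4), the limiting divergence of the histories is at most $\tilde\sigma^2/2$.

Put $n=\lfloor rt_j\rfloor$ and $\xi_j=\sum_{i\le n}(Z_i-\beta)/\sqrt{n\nu(\beta)}$. Under $P$, $\xi_j$ converges in law to a standard normal $\xi$. Under $Q_j$ it converges to $\xi+d$, where $d=\tilde\sigma^2\sqrt{r/\nu(\beta)}$.

For bounded continuous $f$, let $\psi=f(\xi_j)$ if $N(t_j)\ge n$, and $\psi=\inf f$ otherwise. This is a function of the history, and $\psi\le f(\xi_j)$. The inequality $\mathrm{KL}\ge\mathbb E_P\psi-\log\mathbb E_{Q_j}e^\psi$ yields
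$$\tilde\sigma^2/2\ge\mathbb Ef(\xi)-\log\mathbb Ee^{f(\xi+d)}.$$
The supremum of the right side over $f$ is $d^2/2$. Hence $r\tilde\sigma^2\le\nu(\beta)$. Letting $\zeta\to0$ and $F$ increase gives
$$r\sigma_\pi^2\le\nu(\beta).\tag{5}$$
This argument also applies to infinite trees, provided that $Q^h\in\mathcal P$ for small $h$.

### A.3 Proof of Theorem 1: Achievability

Fix a regular $P$ and a positive $r$ below the claimed capacity. We may take $\pi$ positive, strictly decreasing along paths, and with slack in both resource constraints. To arrange this, mix it with a small multiple of a constant plan and multiply by $(1-\zeta)^{1+\mathrm{depth}(v)}$. Both objectives in (1) are monotone and homogeneous in $\pi$, so the loss is arbitrarily small.

Put $c_v=P(v)\pi(v)/r$ and
$$D(Q)=\sum_vc_v\,\mathrm{KL}(P_v\|Q_v),\qquad s(Q)=\sum_v\frac{Q(v)^2u_Q(v)}{c_v},$$
where $m_Q$ and $u_Q$ denote $m$ and $u$ computed under $Q$. In the vanishing-error case we have
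$$s(P)=r\sigma_\pi^2<\nu(\beta).\tag{6}$$
In the zero-error case, there is $\theta>0$ such that
$$D(Q)\ge(1+\theta)\,\mathrm{kl}(\beta,\beta_Q)\quad\text{for all positive }Q\in\mathcal P.\tag{7}$$
Applying (4) with $\tilde\pi=\pi$ shows that (7) implies (6).

Choose constants with $s(P)<s_1<\nu_1<\nu(\beta)$. Choose $\rho\in(0,\frac12)$ with $s(P)<(1-2\rho)^2s_1$, and put $\kappa=\rho^2\nu_1/2$. We will take $\delta>0$ small, and then $\eta>0$ small. Call $Q$ *near* if $D(Q)\le\delta$. Near laws shrink to $P$ as $\delta\to0$.

Below, $C$ and $c$ depend only on the tree, $P$, $\pi$ and $r$. The meaning of "large $n$" never depends on $Q$ or on the count $k$.

**The block.** Let $n_v=\lceil c_vn\rceil$. Take $n_o$ fresh reviews. In order of depth, advance $n_v$ of the reviews standing at each $v$, and record the empirical transition law $\hat P_v$. Stop and fail as soon as the following event is violated:
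$$\mathcal E=\{|\hat P_v(w)/P_v(w)-1|\le\eta\text{ for all }v,w\}.$$
Since $\pi$ is strictly decreasing, passing the test at $v$ leaves enough reviews at every internal child, for small $\eta$ and large $n$. The block uses at most $an/r$ reviews and $\mu n/r$ steps.

For the analysis, draw $n_v$ independent steps at every node in advance. Then $\hat P$ is defined even after a failure, and its components are independent. Let $\hat\beta=\beta_{\hat P}$ and
$$\tau(Q)^2=\max\big\{\nu(\beta_Q)-s(Q),\ \tfrac12(\nu(\beta)-s(P))\big\}.$$
The function $\tau$ is Lipschitz, bounded away from zero and at most $1/2$. With an independent standard normal $\xi$, let $W_0$ be the integer nearest to
$$n\hat\beta+\sqrt n\,\tau(\hat P)\,\xi.$$
Return $W=W_0$ if $\mathcal E$ holds, $|\xi|\le\sqrt{\kappa\log n}$, and an independent event of probability $1-n^{-1/8}$ occurs. Otherwise fail.

For large $n$, a returned value satisfies $|W/n-\beta|\le C\eta$. Let $B_Q$ be the mass function of $\mathrm{Bin}(n,\beta_Q)$.

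**Lemma 1.** *Uniformly over near $Q$ and integers $k$, we have $|Q(W_0=k)-B_Q(k)|\le C/n$.*

*Proof.* By (3), $\hat\beta-\beta_Q=L+O(\|\hat P-Q\|^2)$, where
$$L=\sum_vQ(v)\sum_w(\hat P_v(w)-Q_v(w))\,m_Q(w).$$
This is a sum of $O(n)$ independent centered terms of size $O(1/n)$. Its variance is at most $s(Q)/n$ and differs from that value by $O(n^{-2})$.

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2)$, and let $y=(k-n\beta_Q)/\sqrt n$. Then
$$Q(W_0=k\mid\hat P)=n^{-1/2}\varphi_{\tau(\hat P)}\big(y-\sqrt n(\hat\beta-\beta_Q)\big)+O(1/n).$$
Since $\mathbb E\|\hat P-Q\|^2=O(1/n)$, taking expectations gives $n^{-1/2}\mathbb E\varphi_{\tau(Q)}(y-\sqrt nL)+O(1/n)$.

The third derivative of $\varphi_{\tau(Q)}$ is bounded. Lindeberg's replacement argument therefore replaces $\sqrt nL$ by $\mathcal N(0,s(Q))$, changing the expectation by $O(n^{-1/2})$. For near $Q$ we have $\tau(Q)^2+s(Q)=\nu(\beta_Q)$. Thus
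$$Q(W_0=k)=n^{-1/2}\varphi_{\sqrt{\nu(\beta_Q)}}(y)+O(1/n).$$
The de Moivre–Laplace local limit theorem gives the same expansion for $B_Q(k)$. ∎

Sum Lemma 1 over $|k-n\beta_Q|\le n^{3/4}$, and bound the binomial tail by Hoeffding's inequality. This shows that $W_0$ is within $O(n^{-1/4})$ of binomial in total variation. On a small open neighborhood $\mathcal U$ of $P$, the event $\mathcal E$ fails with exponentially small probability. Hence there is $\chi>0$ such that, for large $n$,
$$\text{the failure probability and the total variation error are at most }n^{-\chi}\text{ on }\mathcal U.\tag{8}$$

**Lemma 2 (Domination).** *Under (7), for large $n$, every $Q\in\mathcal P$ and every $k$ satisfy*
$$Q(W=k)\le(1-\tfrac12n^{-1/8})\,B_Q(k).$$

*Proof.* If $Q$ is not positive, then $Q(\mathcal E)=0$. So assume that $Q$ is positive. Put $z=k/n$; we may assume $|z-\beta|\le C\eta$. Stirling's bounds give
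$$B_Q(k)\ge(2n)^{-1/2}e^{-n\,\mathrm{kl}(z,\beta_Q)}.\tag{9}$$

*Case 1: $Q$ is not near.* For probability vectors $p$ and $q$, we have $\sum p|\log(p/q)|\le\mathrm{KL}(p\|q)+2$. If $|\hat p/p-1|\le\eta$ coordinatewise, it follows that
$$\Big|\sum\hat p\log(p/q)-\mathrm{KL}(p\|q)\Big|\le\eta\,(\mathrm{KL}(p\|q)+2).\tag{10}$$
Applying (10) at each node bounds the likelihood ratio of $Q$ to $P$ on $\mathcal E$. This gives
$$Q(\mathcal E)\le\exp\{-n[(1-\eta)D(Q)-C\eta]\}.$$
Applying (10) to Bernoulli laws, and then (7), gives
$$\mathrm{kl}(z,\beta_Q)\le\frac{1+C\eta}{1+\theta}D(Q)+C\eta.$$
Since $D(Q)>\delta$, the two exponents differ by at least $\theta\delta/(2+2\theta)$ when $\eta$ is small. By (9), $Q(\mathcal E)/B_Q(k)\to0$ uniformly.

*Case 2: $Q$ is near and $n\,\mathrm{kl}(z,\beta_Q)\le\frac14\log n$.* By (9), $B_Q(k)\ge cn^{-3/4}$. Lemma 1 gives
$$Q(W=k)\le(1-n^{-1/8})(1+Cn^{-1/4})B_Q(k),$$
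which suffices.

*Case 3: $Q$ is near and $n\,\mathrm{kl}(z,\beta_Q)>\frac14\log n$.* Let $x=|z-\beta_Q|$. When $\delta$ and $\eta$ are small, $x$ is uniformly small and $\mathrm{kl}(z,\beta_Q)\le x^2/(2\nu_1)$. Hence $x^2>\nu_1\log n/(2n)$.

Because $\xi$ is truncated, $W=k$ requires $|\hat\beta-z|\le\sqrt{\kappa\log n/n}\le\rho x$. So either $|L|\ge(1-2\rho)x$ or $C\|\hat P-Q\|^2\ge\rho x$. By the inequalities of Bernstein and Hoeffding, these two events have total probability at most
$$2\exp\Big(-\frac{n(1-2\rho)^2x^2}{2(s(Q)+Cx)}\Big)+Ce^{-c\rho nx}\le Ce^{-nx^2/(2s_1)},$$
again for small $\delta$ and $\eta$. Given $\hat P$, the probability that $W_0=k$ is at most $Cn^{-1/2}$. Thus (9) gives
$$\frac{Q(W=k)}{B_Q(k)}\le C\exp\Big\{-\Big(\frac{\nu_1}{s_1}-1\Big)n\,\mathrm{kl}(z,\beta_Q)\Big\}\le Cn^{-(\nu_1/s_1-1)/4}.$$
This tends to zero. ∎

**Lemma 3 (Repair).** *Under (7), for large $n$, failures can be repaired in almost surely finite time so that the final count has law $B_Q$ under every $Q\in\mathcal P$.*

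*Proof.* Write $M(k)=Q(W=k)$ and $B=B_Q$. We can draw from $B$ by fully verifying $n$ fresh reviews.

Fix $k$ with $B(k)>0$. Repeatedly choose, with equal probabilities, either a fresh run of the block or a fresh draw from $B$. Stop at the first result equal to $k$. That result comes from the block with probability
$$p=\frac{M(k)}{M(k)+B(k)}.$$
By Lemma 2, $p$ is below $1/2$ by a known margin. So (F1) supplies coins of bias $2p$. Choose $j\ge1$ with probability $2^{-j}$ and toss $j$ such coins. They are all heads with probability $\sum_{j\ge1}p^j=M(k)/B(k)$.

After a failure, draw $k\sim B$, accept it with probability $1-M(k)/B(k)$, and repeat until acceptance. Each trial succeeds with probability $f=1-\sum_kM(k)>0$, which is also the failure probability of the block. The accepted count has law $(B-M)/f$. The final law is therefore $M+f\cdot(B-M)/f=B$. ∎

**Removing knowledge of $P$.** Call the above construction a *design*. It has a rate $r$, an open set $\mathcal U$, an exponent $\chi$ and a minimum block length. For each rational $r$, the sets $\mathcal U$ cover the regular laws whose claimed capacity exceeds $r$. Take a countable subcover, and list the resulting designs over all rational $r$.

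Block $i$ has length $n_i=\lceil e^{\sqrt i}\rceil$. It first verifies $i$ fresh reviews completely. It then forms the sup-norm ball of radius $i^{-1/3}$ around their empirical leaf distribution. Under any law, this ball misses the truth with probability at most $Ce^{-2i^{1/3}}$.

Among the first $i$ designs, use the fastest one such that $n_i$ is at least its minimum length, $n_i^{-\chi}\le i^{-2}$, and $\mathcal U$ contains the ball. If there is none, fully verify $n_i$ reviews.

In the zero-error case, Lemma 3 makes each count binomial conditionally on the past. A uniformly random string with a binomial number of ones is i.i.d. So the purifier is exact. By (8), block $i$ fails with probability at most
$$e_i=i^{-2}+Ce^{-2i^{1/3}}.$$
By Borel–Cantelli, there are only finitely many repairs.

In the vanishing-error case, emit zeros on failure, and use full verification before some block $i_0$. By (8), the total error under any law is at most $\sum_{i\ge i_0}e_i$. This is below $\varepsilon$ for large $i_0$.

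**The rate.** Fix a regular $P$ and a positive rational $r$ below its claimed capacity. Almost surely, all late blocks use designs of rate at least $r$ and do not fail. Let $\bar n_i=n_1+\dots+n_i$. Then $n_i=o(\bar n_i)$, and the preliminary samples cost $o(\bar n_i)$ in total.

Consider the last moment before the end of block $i$ at which the verifier waited for a review. Say it lies in block $j$. By the strong law for arrivals, this moment is at most $\bar n_j/r+o(\bar n_i)$. After it, at most $\mu(\bar n_i-\bar n_{j-1})/r+o(\bar n_i)$ steps are performed without pause. By the strong law for steps, block $i$ ends by time $\bar n_i/r+o(\bar n_i)$. Since $\bar n_{i+1}/\bar n_i\to1$, the purifier has rate $r$. This proves Theorem 1. ∎

### A.4 Proof of Theorem 2

At each child $v$ of the root, remove a set $A$ attaining $G(v)$. Repeat in the remaining subtrees. This partitions the non-root internal nodes into sets $A$ with ratios $g_A$.

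The ratios are nonincreasing down the tree, since otherwise adjoining a lower set would improve the set above it. Every $w\in A$ has $G(w)\ge g_A$, since otherwise deleting the part of $A$ from $w$ downward would improve $A$. Hence $g=g_A$ on $A$.

Fix a plan $\pi$. Let $P_A=\sum_{v\in A}P(v)$, and let $\pi_A$ be the $P$-weighted average of $\pi$ on $A$. Each nonempty set $\{v\in A:\pi(v)>x\}$ is connected and contains the top of $A$, so its ratio is at most $g_A$. Integrating over $x$ gives
$$\sum_{v\in A}P(v)u(v)\pi(v)\le g_AP_A\pi_A.$$
By Cauchy–Schwarz,
$$\sum_{v\in A}\frac{P(v)u(v)}{\pi(v)}\ge\frac{g_AP_A}{\pi_A},$$
with equality if $\pi$ is constant on $A$.

Minimize $\sum_Ag_AP_A/\pi_A$ subject to $\pi_A\le a$ and $\sum_AP_A\pi_A\le\mu$. The Lagrange conditions give $\pi_A=\min\{a,\lambda\sqrt{g_A}\}$. This is nonincreasing down the tree, so it defines an optimal plan. Without the cap, $\lambda=\mu/\sum_AP_A\sqrt{g_A}$. Since $u(o)=\mathrm{Var}(\mathbb E[X\mid Y])$, equation (2) follows. ∎

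### A.5 Proof of Corollary 1

Since $\sum_vP(v)u(v)=\nu(\beta)$, we always have $R_0\le R_+\le a$.

(a) FCFS gives the lower bound. For the upper bound, keep the law of $Y$ and send $Q(X=1\mid Y=y)$ to zero for both $y$. The ratio in (1) tends to $\sum_yP(y)\pi(y)m(y)/\beta$. Sending these probabilities to one gives $\sum_yP(y)\pi(y)(1-m(y))/(1-\beta)$. The average of the two limits, with weights $\beta$ and $1-\beta$, is at most $\mu$.

(b) Let $p_y$ and $q_y$ be the probabilities that $X\ne Y$ given $Y=y$, under $P$ and $Q\in\mathcal P$. We have $P(y)\ge1/4$ and $Q(y)\ge1/6$. Hence $p_y\le4\phi$ and $q_y\le6\bar\phi$. Also
$$|\beta_Q-\beta|\le|Q(Y=1)-P(Y=1)|+\sum_y|q_y-p_y|.$$
Using $\mathrm{kl}(p,q)\ge(p-q)^2/(2\max\{p,q\})$, we obtain
$$\mathrm{kl}(\beta,\beta_Q)\le\tfrac{16}3(\beta_Q-\beta)^2\le C\Big[\mathrm{KL}(P_o\|Q_o)+\bar\phi\sum_y\mathrm{kl}(p_y,q_y)\Big],$$
with an absolute constant $C$. The plan $\pi(o)=a$, $\pi(y)=\min\{a,\mu\}$ now gives the lower bound on $R_0$.

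For the upper bound, if $\phi\le\bar\phi/2$, increase $p_0$ by $\bar\phi/2$. Otherwise halve the $p_y$ with the larger value of $P(y)p_y$. In both cases the new law $Q$ lies in $\mathcal P$, $|\beta_Q-\beta|\ge\bar\phi/8$, and $D_\pi(P\|Q)\le4\mu\bar\phi$ for every plan. Pinsker's inequality gives $R_0\le128\mu/\bar\phi$.

Finally, $\sum_yP(y)u(y)\in[2\phi/3,\phi]$. The plan above has $\sigma_\pi^2\le C(1/a+\phi/\mu)$. Every plan has $\pi(y)\le4\mu$, and so $\sigma_\pi^2\ge\phi/(6\mu)$. These bounds give the order of $R_+$. ∎

### A.6 Proof of Theorem 3

Charge a *cost* of $1/a$ per review used and $1/\mu$ per step. By the strong law, consecutive operations of total cost $x$ finish by time $(1+o(1))x$. In this subsection, $C$ denotes absolute constants.

A *race of size $\ell\ge3$* takes $\ell$ fresh reviews with independent uniform tags. In each round it gives one step to every unfinished review, in tag order. It stops when only two reviews are unfinished, and returns the last verdict obtained.

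For $j\ge1$, a *level-$j$ toss* chooses $\ell\in(2^j,2^{j+1}]$ with probability $2^{j+1}/(\ell(\ell-1))$ and runs a race of that size. Let $\beta^{(j)}$ be the mean of the toss and $d_j$ its expected cost.

**Lemma 4.** *Under every law,*
$$\beta=\sum_{j\ge1}2^{-j}\beta^{(j)},\qquad H:=\sum_{j\ge1}2^{-j}\sqrt{d_j}\le C\big(a^{-1/2}+\mu^{-1/2}\,\mathbb E\sqrt S\big).$$

*Proof.* Reviews finish in the lexicographic order of $(S,\text{tag})$. Given one review and its tag, let $U$ be the probability that an independent review finishes later. Then $U$ is uniform on $(0,1)$. The race returns the verdict of the third slowest review, so its mean is
$$\ell\binom{\ell-1}2\mathbb E\big[XU^2(1-U)^{\ell-3}\big].$$
Multiply by $2/(\ell(\ell-1))$ and sum over $\ell$. Since $\sum_{\ell\ge3}(\ell-2)U^2(1-U)^{\ell-3}=1$, the sum is $\beta$.

Let $p_s=P(S\ge s)$. Round $s$ uses at most $V\mathbf 1\{V\ge3\}$ steps, where $V\sim\mathrm{Bin}(\ell,p_s)$. The expectation of this is at most $\min\{\ell p_s,(\ell p_s)^3\}$. Group the rounds dyadically and put $\ell_j=2^{j+1}$. Then
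$$\sqrt{d_j}\le\sqrt{\ell_j/a}+\mu^{-1/2}\sum_{i\ge0}2^{i/2}\min\{(\ell_jp_{2^i})^{1/2},(\ell_jp_{2^i})^{3/2}\}.$$
For every $p>0$,
$$\sum_j2^{-j}\min\{(\ell_jp)^{1/2},(\ell_jp)^{3/2}\}=2p\sum_j\min\{(\ell_jp)^{-1/2},(\ell_jp)^{1/2}\}\le Cp.$$
Finally, $\sum_i2^{i/2}p_{2^i}\le C\,\mathbb E\sqrt S$. ∎

**Lemma 5.** *A coin of unknown bias $p\in[0,1]$ yields an exact $\mathcal N(p,1)$ variable using at most $C$ tosses in expectation.*

*Proof.* Let $\varphi$ be the standard normal density. Propose $x$ from the density proportional to $\varphi(x)e^{x^+}$. Accept with probability
$$e^{-p^2/2}\,e^{-px^-}\,e^{-(1-p)x^+}.$$
The product of these two expressions is $\varphi(x-p)$.

An event of probability $e^{-\lambda q}$ is the absence of successes in a Poisson($\lambda$) number of trials with success probability $q$. Here $q$ is $p^2$, $p$ or $1-p$. The expected total number of tosses is at most $\int\varphi(x)e^{x^+}(1+|x|)\,dx$. ∎

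**Construction.** Fix positive weights $\omega_j$ with sum one. In block $J\ge1$, do the following.

1. For each $j\le J$, use Lemma 5 to produce $l_j=\lceil4^{J-j}/\omega_j\rceil$ independent $\mathcal N(\beta^{(j)},1)$ variables. Let $\xi_j$ be their average. Note that $l_j\le2\cdot4^{J-j}/\omega_j$.
2. Define a tail coin by choosing a level $j>J$ with probability $2^{J-j}$ and tossing it. Produce one Gaussian $\xi_*$ from this coin.
3. Form $\xi=\sum_{j\le J}2^{-j}\xi_j+2^{-J}\xi_*$. By Lemma 4, it is Gaussian with mean $\beta$ and a known variance of at most $2\cdot4^{-J}$. Add independent Gaussian noise to make the variance exactly $1/n$, where $n=4^J/2$.
4. Draw independent standard normals $\zeta_1,\dots,\zeta_n$, with average $\bar\zeta$. The variables $\xi+\zeta_i-\bar\zeta$ are i.i.d. $\mathcal N(\beta,1)$.

The signs of these variables are coins of bias $\Phi(\beta)$, where $\Phi$ is the normal distribution function. Apply (F2) to $\Phi^{-1}$ on $[\Phi(b),\Phi(1-b)]$. This gives i.i.d. $\mathrm{Ber}(\beta)$ bits. The mean number of signs per bit is finite and depends only on $b$ and $\beta$. Every operation terminates almost surely under every law in $\mathcal P$, so the purifier is exact.

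**Cost.** Suppose that $\Lambda=\sum_j4^{-j}d_j/\omega_j$ is finite. Then $H\le\sqrt\Lambda$ by Cauchy–Schwarz.

Let $\Gamma_j$ be the cost of one level-$j$ Gaussian. Wald's identity gives $\mathbb E\Gamma_j\le Cd_j$. Summing geometric series in $J$ gives
$$\sum_J\sum_{j\le J}l_j\Big(P(\Gamma_j>4^J)+16^{-J}\,\mathbb E[\Gamma_j^2;\Gamma_j\le4^J]\Big)\le C\sum_j\frac{4^{-j}\,\mathbb E\Gamma_j}{\omega_j}\le C\Lambda.$$
Truncate each cost in block $J$ at $4^J$. By Borel–Cantelli, the truncation eventually changes nothing. By Chebyshev's inequality and Borel–Cantelli, the truncated sum is within $o(4^J)$ of its mean. So step 1 costs at most $(C\Lambda+o(1))4^J$ almost surely.

Let $\Gamma_*^J$ be the cost of step 2. Subadditivity of $x\mapsto\min\{1,x\}$, Wald's identity and Jensen's inequality give
$$\sum_J\mathbb E\min\{1,4^{-J}\Gamma_*^J\}\le C\sum_j2^{-j}\sum_J\min\{2^J,d_j2^{-J}\}\le CH<\infty.$$
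Hence $\Gamma_*^J=o(4^J)$ almost surely, even when its mean is infinite.

The first $J$ blocks therefore finish by time $(C\Lambda+o(1))4^J$ and supply at least $4^J/2$ signs. The rate is at least $c/\Lambda$, where $c$ depends only on $b$ and $\beta$. If $\mathbb E\sqrt S<\infty$, the choice $\omega_j=2^{-j}\sqrt{d_j}/H$ gives $\Lambda=H^2$. Lemma 4 then proves the first claim, which is trivial when $\mathbb E\sqrt S=\infty$.

For the second claim, take $\omega_j\propto j^{-2}$. We may assume $\gamma\in(\frac12,1)$. Then $p_s=O(s^{-\gamma})$, so
$$\sum_s\min\{\ell p_s,(\ell p_s)^3\}=O(\ell^{1/\gamma}).$$
Thus $4^{-j}d_j$ decays geometrically, and $\Lambda<\infty$.

**Converse.** Let $0<r<R_+(P)$. Since $b<\beta<1-b$, inequality (5) holds for some plan $\pi$. Let $v^*$ be the last internal node of a random review.

The law of total variance gives $P(v)u(v)\ge b(1-b)P(v^*=v)$. Therefore
$$\sigma_\pi^2\ge b(1-b)\,\mathbb E[1/\pi(v^*)].$$
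Monotonicity of $\pi$ and the work constraint give $\mathbb E[S\pi(v^*)]\le\mu$. By Cauchy–Schwarz and $\pi\le a$,
$$\mathbb E[1/\pi(v^*)]\ge\max\{1/a,\ (\mathbb E\sqrt S)^2/\mu\}.$$
Combining these bounds with (5) and $\nu(\beta)\le1/4$ finishes the proof. ∎

### A.7 Proof of Theorem 4 and Corollary 2

For achievability, draw an independent ranking for each customer so that item $k$ has mean exposure $a_k$. Divide the verifiers' time according to $x$. The items then have independent Poisson arrivals and steps, and Theorem 1 applies to each. Each item receives a positive amount of work, because (1) vanishes at $\mu=0$ and $r_k>0$.

For necessity, choose times along which the expected average exposures, the expected time shares and all $K$ plans converge. The limits satisfy the stated constraints. Apply the zero-error argument of Section A.2 to alternatives that change only item $k$. This gives the bound on $r_k$.

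For Corollary 2, keep a buffer of purified bits for each item. If item $k$ is requested and its buffer is empty, rank it first, assign every verifier to it, and run its purifier until it emits.

The bit sequences are independent and exactly clean, so the law of the algorithm is unchanged. The elapsed time is the sum of the purifiers' running times. Purifier $k$ emits $n_k$ bits within running time $(1+o(1))n_k/r_k$ almost surely. Regret accrues at rate at most $\Delta$ before the algorithm commits, and at rate zero after a correct commitment. ∎
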